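# Replacing Sybils with Money: Tight Bounds for Large Scrip Systems with Patient Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash, Friedman, and Halpern showed that, if all agents in a scrip system are alike, the welfare obtained when some of them create sybils can also be obtained without sybils, by changing the money supply and enlarging the population. We extend this to any number of types and any pattern of sybils, make the guarantee hold agent by agent, and determine what is lost when the population cannot be enlarged. Our results concern the existence of threshold equilibria in the large-population limit.

Suppose that the expected number of agents able to satisfy a request stays bounded, and let agents become arbitrarily patient. If volunteers without sybils are equally likely to be chosen, adjusting the money supply alone gives every agent a fraction $1-1/e$ of the utility he had with sybils. With $c$ times as many agents the fraction is $1-e^{-c}$. For arbitrary selection weights the fractions are $1/2$ and $c/(c+1)$. For the number of satisfied requests in an unchanged population, they are $0.707\ldots$ and $16/27$. Conversely, if a fixed pattern of sybils enters a system with equal weights, the money supply can be reset so that everyone keeps a fraction $0.770\ldots$ of his utility. All of these constants are tight.

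## 1 Introduction

A scrip system discourages free riding by making agents pay for service in a currency that they can earn only by serving others. When identities are cheap, an agent can create sybils [3], so that he is chosen to work more often and is seldom short of money. This changes the circulation of money for everyone, and it sometimes raises social welfare. A designer therefore needs to know whether sybils accomplish anything that she could not accomplish by setting the money supply.

Kash, Friedman, and Halpern [6, Theorem 2] gave a first answer, which we call the *replacement theorem*. Suppose that all agents have one type and that some of them create a common number of sybils. Then the welfare of a threshold equilibrium is matched by an equilibrium without sybils, for some money supply $m'$ and population size $n'$. They state that the analogous claim fails for several types. The journal version [7] treats sybils using approximate Nash equilibrium, and we know of no later strengthening.

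We first show that, for large populations, the restriction to one type is unnecessary. For any types, discount factors, and pattern of sybils, a sufficiently large system without sybils has an equilibrium in which no agent is worse off (Theorem 1).

Like the original theorem, this result relies on adding agents, which makes volunteers so plentiful that discouraging most of them costs nothing. A designer can print money, but she usually cannot recruit users at will. We therefore study *thin* systems, where the expected number of agents able to satisfy a request stays bounded. Here sybils can do something that money cannot. They can direct work to agents who are rarely able to do it, while others remain available as a fallback.

Our main results measure this advantage (Theorems 2–4). The table gives the fraction of an outcome with sybils that can be recovered without them. Each entry is guaranteed up to a factor $1-4/\sqrt P$, where $P>16$ measures patience, and none can be improved however large $P$ is.

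| Quantity recovered | Equal selection weights | Arbitrary selection weights |
|---|---|---|
| Every agent's utility, same population | $1-1/e$ | $1/2$ |
| Every agent's utility, $c$ times as many agents | $1-e^{-c}$ | $c/(c+1)$ |
| Number of satisfied requests, same population | $0.707\ldots$ | $16/27$ |

The columns refer to the system without sybils. The bounds do not depend on the number of types or sybils. The same method gives a tight bound on the harm that sybils can do once the money supply is adjusted. We also show that exact replacement with $n'=n$ is impossible, even with one type.

Other work on token systems addresses different questions. Xu, van der Schaar, and Zame [14] prove near-efficiency for identical patient agents matched in pairs. Johnson, Simchi-Levi, and Sun [5] study the rule that selects the poorest volunteer. Ashlagi et al. [2] and Sentenac, Yang, and Yu [13] study the stability of balances in thin systems without strategic behavior. The subset condition of [13] is analogous to the upper bound in (2) below.

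The constants $1/2$ and $1-1/e$ are familiar from prophet inequalities [12, 4] and contention resolution [1, 10]. From [12, 4] we borrow the idea of tuning one parameter so that the probability of a sale takes a prescribed value. In a scrip system the designer cannot set this probability directly. Agents choose when to volunteer, and those who earn less also make fewer paid requests, which reduces the work available to others. Our proofs show that, for patient agents, this feedback costs nothing further.

## 2 Model

We use the model of [6]. There are $n$ agents holding $m$ dollars on average. A fraction $f_t>0$ have type $t$, drawn from a finite set $T$. A type specifies:

- the cost $\alpha_t>0$ of providing service and the value $\gamma_t>\alpha_t$ of receiving it;
- the probability $\beta_t>0$ of being able to satisfy a request;
- a discount factor $\delta_t\in(0,1)$ per unit of time, with $r_t=\ln(1/\delta_t)$;
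- a request rate $\rho_t>0$, normalized so that $\sum_t f_t\rho_t=1$;
- a selection weight $\chi_t>0$.

A round lasts $1/n$ units of time. In each round a requester is drawn with probability proportional to his request rate. If he has a dollar, each other agent is independently able to serve him with probability $\beta_t$, and those who are able may volunteer. If anyone volunteers, one volunteer is drawn with probability proportional to his weight, does the work, and receives the dollar.

Creating $j$ sybils multiplies an agent's weight by $j+1$ and changes nothing else. An agent with *threshold* $k$ volunteers exactly when he has fewer than $k$ dollars. We freely split types into finitely many copies, so otherwise identical agents may have different thresholds or numbers of sybils.

**A single agent.** In a large system, an agent sees Poisson opportunities to earn at some rate $\lambda>0$ and to spend at some rate $\mu>0$. Put $x=\lambda/\mu$ and $Z_k(x)=1+x+\dots+x^k$. With threshold $k$, he holds $i\le k$ dollars with stationary probability $x^i/Z_k(x)$. The probability $w$ that he has money, the probability $v$ that he is willing to volunteer, and his *service rate* $g$ are
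$$w=1-\frac1{Z_k(x)},\qquad v=1-\frac1{Z_k(1/x)},\qquad g=\mu w=\lambda v. \tag{1}$$
Thus $g<\min(\lambda,\mu)$, and $1/g\le1/\lambda+1/\mu$ if $k\ge1$. His utility per unit of time is $(\gamma-\alpha)g$.

Let $\phi_k=E[e^{-r\tau}]$, where $\tau$ is the time it takes an agent with threshold $k$ to go from $k$ dollars to none. A *best reply* maximizes discounted utility from every initial balance. Results like the next lemma appear in [8, 14]; the appendix gives a proof.

**Lemma 1.**

(a) *The numbers $\phi_k$ are continuous in $(\lambda,\mu)$ and do not decrease when both rates are scaled up. Moreover,*
$$\phi_0=1,\qquad\phi_1=\frac{\mu}{\mu+r},\qquad\phi_2=\frac{\mu^2}{(\mu+r)^2+r\lambda},\qquad\phi_{k+1}\le\phi_1\phi_k .$$

(b) *Threshold $k$ is a best reply if and only if $\gamma\phi_{k+1}\le\alpha\le\gamma\phi_k$.*

(c) *If $k$ is a best reply, $\eta>0$, and $\mu\ln(\gamma/\alpha)/r\ge\eta^{-2}$, then $g\ge(1-\eta)\min(\lambda,\mu)$.*

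**Thick and thin systems.** In the *thick* limit, used in [6–8], $\beta_t$ is fixed as $n\to\infty$. In the *thin* limit, $d_t=n\beta_t$ is fixed. Multiplying the population of a thin system by $c$, with types unchanged, replaces $d_t$ by $cd_t$.

In the thin limit, the numbers $N_t$ of volunteers of each type are independent Poisson variables with some means $y_t$. Write $y(S)=\sum_{t\in S}y_t$ and $|y|=y(T)$. A volunteer of type $t$ is chosen with probability
$$p_t(y)=E\Big[\frac{\chi_t}{\chi_t+\sum_u\chi_uN_u}\Big].$$
By the Poisson identity $E[N_th(N_t)]=y_tE[h(N_t+1)]$, the probability that someone with type in $S$ is chosen is $\Pi(S)=\sum_{t\in S}y_tp_t(y)$. This event requires a volunteer in $S$, and is certain if in addition there is none outside $S$. Hence
$$e^{-|y|}\big(e^{y(S)}-1\big)\le\Pi(S)\le1-e^{-y(S)}. \tag{2}$$

Let $q_K(D)=E[1/(1+KN)]$, where $N$ is Poisson with mean $D$. This decreases in $D$ and $K$. Its extreme cases are $q_1(D)=(1-e^{-D})/D$ and $q_\infty(D)=e^{-D}$. If no two weights differ by a factor of more than $K\in[1,\infty]$, then
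$$p_t(y)\ge q_K(|y|), \tag{3}$$
with equality when $K=1$. We write $L(u)=-\ln(1-u)$.

**Definition 1.** Fix thresholds $k_t$, not all zero, and compute $v_t,w_t,g_t$ by (1) from the rates below.

- A *thick steady state* is given by a number $\theta>0$, with $\lambda_t=\theta\beta_t\chi_t$ and $\mu_t=\rho_t$.
- A *thin steady state* is given by a nonzero vector $y\ge0$ and a number $R>0$ such that $y_t=f_td_tv_t$ for all $t$, where
$$s=1-e^{-|y|},\qquad\lambda_t=Rd_tp_t(y),\qquad\mu_t=s\rho_t .$$

The money supply $m$ of a steady state is its average balance. Its *volume* is $G=\sum_tf_tg_t$, and its *welfare* is $\sum_tf_t(\gamma_t-\alpha_t)g_t$. It is an *equilibrium* if every threshold is a best reply.

In a thin steady state,
$$g_t\le\min(s\rho_t,\,Rd_tp_t),\qquad\sum_{t\in S}f_tg_t=R\,\Pi(S),\qquad G=sR. \tag{4}$$
It follows that $R=\sum_tf_t\rho_tw_t\le1$. So $R$ is the probability that a requester can pay, and $s$ is the probability that he then finds a volunteer.

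The next proposition, proved in the appendix, translates our results to finite systems. As in [7, 8], the solution concept there is approximate Nash equilibrium, rather than the exact equilibrium in the definition of [6].

**Proposition 1.** *In either limit, fix thresholds and $m$ with $0<m<\sum_tf_tk_t$. There is exactly one steady state with money supply $m$. Consider $n$-agent systems whose type fractions and money supplies converge to $f$ and $m$, in which nobody starts above his threshold.*

(a) *Each agent's long-run service rate converges to $g_t$.*

(b) *Suppose the initial distribution of money converges to that of the steady state. Then the thresholds form an $\epsilon_n$-Nash equilibrium for some $\epsilon_n\to0$, against all history-dependent deviations, if and only if the steady state is an equilibrium.*

## 3 Sybils

We compare two systems. The *benchmark* is a steady state with weights $\chi$. The *target* has the same types and fractions, except that its weights are $\chi'$, and the designer chooses its money supply. In the thin case the target has $c\ge1$ times as many agents. Primes denote quantities in the target.

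Usually $\chi$ includes sybils and $\chi'$ does not, but the results allow any pair of weights. Since utility is proportional to service rate, it suffices to compare service rates.

Our main tool finds an equilibrium in which volunteers are found with a prescribed probability $\sigma$. Fix a thin population, $\sigma\in(0,1)$, and $R_0\in(0,1]$. A *trial* consists of $y\ge0$, $R\in[R_0,1]$, and thresholds that are best replies to the rates
$$\lambda_t=Rd_tp_t(y),\qquad\mu_t=\sigma\rho_t,$$
such that $y_t=f_td_tv_t$ for all $t$. A trial with $|y|=L(\sigma)$ is an equilibrium.

**Lemma 2.** *If every trial with $R=R_0$ and $|y|\le L(\sigma)$ has volume at least $\sigma R_0$, then there is an equilibrium with $s=\sigma$ and $R\ge R_0$.*

*Proof.* Define a correspondence on $\prod_t[0,f_td_t]\times[R_0,1]$ as follows. Send $y_t$ to the convex hull of the values $f_td_tv_t$ produced by best replies to the rates above. Send $R$ to the point of $[R_0,1]$ nearest to $R+|y|-L(\sigma)$.

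The rates are positive and continuous. By Lemma 1, best replies exist, are uniformly bounded, and have a closed graph. Kakutani's theorem therefore gives a fixed point. Splitting each type among its best replies turns it into a trial, whose volume is
$$G=\sum_tf_t\lambda_tv_t=R\,(1-e^{-|y|}).$$
If $|y|<L(\sigma)$, then $R=R_0$ and $G<\sigma R_0$, contrary to the hypothesis. If $|y|>L(\sigma)$, then $R=1$ and $G>\sigma$, which is impossible because $g_t\le\sigma\rho_t$. Hence $|y|=L(\sigma)$. ∎

This equilibrium may divide a type between two adjacent thresholds. When weights are equal, the division can be removed at no cost to anyone (Lemma 3 in the appendix).

We begin by extending the replacement theorem. No assumption on patience is needed.

**Theorem 1.** *Let the benchmark be an equilibrium with any number of types, and let $\chi'$ be arbitrary. Suppose that either*

(a) *the systems are thick, or*

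(b) *they are thin and $c\ge4/(1-s)^3$.*

*Then for some money supply the target has an equilibrium with $g'_t\ge g_t$ for every agent, strictly whenever $g_t>0$.*

*Proof.* If $g_t>0$, then $k_t\ge1$, so Lemma 1 gives $\alpha_t\le\gamma_t\mu_t/(\mu_t+r_t)$.

(a) Choose $\theta'$ and let each type use its largest best reply. Since $\mu'_t=\mu_t=\rho_t$, this threshold is positive whenever $g_t>0$. For such types, $1/g'_t\le1/(\theta'\beta_t\chi'_t)+1/\rho_t$. As $g_t<\rho_t$, the right side is less than $1/g_t$ for large $\theta'$.

(b) Take $\sigma=s(2-s)$ and $R_0=R/(2-s)$. In a trial of the target with $|y'|\le L(\sigma)$, (3) gives $p'_t\ge1-\sigma=(1-s)^2$. Therefore
$$\lambda'_t\ge\frac{4Rd_t}{(2-s)(1-s)}>\frac{2-s}{1-s}\,g_t,\qquad\mu'_t=(2-s)\mu_t\ge(2-s)g_t .$$
If $g_t>0$, threshold $0$ is not a best reply, because $\mu'_t>\mu_t$. Hence $1/g'_t\le1/\lambda'_t+1/\mu'_t<1/g_t$. Summing the inequalities $g'_t\ge g_t$ gives $G'\ge sR=\sigma R_0$. Lemma 2 now supplies an equilibrium, which is itself such a trial. ∎

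Part (a) should be compared with the remark in [6] that replacement fails for several types. If the designer may select the equilibrium, as she may in the replacement theorem itself, it does not fail. A money supply can support several equilibria, however. Ours need not be the ones computed for the examples in [6], and they need not retain the thresholds of the agents with sybils.

From now on systems are thin and $c$ is given. Define the *patience* of the benchmark by
$$P=\min_t\frac{s\rho_t\ln(\gamma_t/\alpha_t)}{\ln(1/\delta_t)} .$$
Let $\kappa_{K,c}$ be the unique solution in $(0,1)$ of $\kappa=c\,q_K(L(\kappa))$. It decreases in $K$, and
$$\kappa_{1,c}=1-e^{-c},\qquad\kappa_{\infty,c}=\frac c{c+1}.$$

**Theorem 2.** *Let the benchmark be any thin steady state with $P>16$. For some money supply, the target has an equilibrium in which every agent has*
$$g'_t\ge\big(1-4/\sqrt P\big)\,\kappa\,g_t,$$
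*where $\kappa$ is as follows.*

(a) *If no two target weights differ by a factor of more than $K\in[1,\infty]$, then $\kappa=\kappa_{K,c}$.*

(b) *If the benchmark weights are equal, the target weights are arbitrary, and $c=1$, then*
$$\kappa=\kappa^\circ:=\min_{D>0}\frac{D}{(1+D)(1-e^{-D})}=0.770\ldots$$

*Proof.* Let $\bar p=\max_tp_t(y)$ in the benchmark. We prove the conclusion for every $\kappa$ satisfying
$$\kappa\ge\tfrac12,\qquad\kappa s<1,\qquad c\,q_K(L(\kappa s))\ge\kappa\bar p. \tag{5}$$
Put $\eta=2/\sqrt P<1/2$, and take
$$\sigma=(1-\eta)\kappa s,\qquad R_0=(1-\eta)R .$$
Since $\sigma\ge s/4$, Lemma 1(c) applies with this $\eta$ at the spending rates $\sigma\rho_t$.

Consider a trial of the target with $|y'|\le L(\sigma)$. By (3) and (5), $cp'_t\ge\kappa\bar p$. Hence $\lambda'_t\ge(1-\eta)\kappa\lambda_t$, while $\mu'_t=(1-\eta)\kappa\mu_t$. It follows that
$$g'_t\ge(1-\eta)^2\kappa\min(\lambda_t,\mu_t)\ge(1-\eta)^2\kappa\,g_t. \tag{6}$$
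Summing gives $G'\ge(1-\eta)^2\kappa sR=\sigma R_0$. By Lemma 2 some such trial is an equilibrium. It satisfies (6), and $(1-\eta)^2\ge1-4/\sqrt P$.

For (a), $\kappa_{K,c}$ satisfies (5) because $\bar p\le1$ and $q_K$ is decreasing.

For (b), let $D=|y|$, so that $\bar p=s/D$. Take $K=\infty$ and $\kappa=D/((1+D)s)\ge\kappa^\circ$. Then $\kappa s<1$, and $\kappa\ge1/2$ because $s\le\min(1,D)$. Finally, $q_\infty(L(\kappa s))=1/(1+D)=\kappa\bar p$. ∎

Part (a) limits the benefit that sybils can provide. Part (b) limits the harm that a fixed pattern of sybils can do, provided that the designer responds to it.

When all agents have the same surplus $\gamma_t-\alpha_t$, welfare is proportional to volume. We can then improve part (a), because (2) prevents the benchmark from favoring everyone at once.

**Theorem 3.** *Let the benchmark be any thin steady state with $P>16$, and let $c=1$. For some money supply, the target has an equilibrium with $G'\ge(1-4/\sqrt P)\,\kappa\,G$. Here $\kappa=16/27$ for arbitrary target weights. For equal target weights,*
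$$\kappa=\kappa^*:=\max_{D\ge1}De^{1-D}(1-e^{-D})=0.707\ldots$$

*Proof.* For arbitrary weights let $(\sigma_*,R_*)=(2/3,\,8/9)$. For equal weights let $(\sigma_*,R_*)=(1-e^{-D},\,De^{1-D})$, with $D$ attaining the maximum. In both cases $\sigma_*R_*=\kappa$, $\sigma_*\ge1/2$, and $R_*\le1$. Put
$$\eta=2/\sqrt P,\qquad\tilde s=(1-\eta)s,\qquad\sigma=\tilde s\sigma_*,\qquad R_0=(1-\eta)RR_* .$$
Then $\sigma R_0=(1-\eta)^2\kappa G$, so it suffices to check the hypothesis of Lemma 2. Again $\sigma\ge s/4$, so Lemma 1(c) applies.

Take a trial with $R'=R_0$ and $|y'|\le L(\sigma)$. Let $S=\{t:\lambda'_t<\mu'_t\}$ be the types that are short of work. Let $b$ be their share of the benchmark volume, and let $a=1-b$. Applying (4) and (2) to the benchmark gives
$$\sum_{t\notin S}f_t\rho_t\ge aR,\qquad\sum_{t\in S}f_td_t\ge y(S)\ge L(sb).$$
By Lemma 1(c), $v'_t\ge1-\eta$ on $S$. Since $L$ is convex and $L(0)=0$,
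$$y'(S)\ge(1-\eta)L(sb)\ge L(\tilde sb).$$
In particular, $b\le\sigma_*$. Outside $S$, Lemma 1(c) gives $g'_t\ge(1-\eta)\sigma\rho_t$. The types in $S$ contribute $R_0\Pi'(S)$ to the volume, so
$$\frac{G'}{\sigma R_0}\ge\frac a{R_*}+\frac{\Pi'(S)}\sigma. \tag{7}$$

For arbitrary weights, (2) and $b\le\sigma_*$ give
$$\frac{\Pi'(S)}\sigma\ge\frac b{\sigma_*}\cdot\frac{1-\tilde s\sigma_*}{1-\tilde sb}\ge\frac b{\sigma_*}\cdot\frac{1-\sigma_*}{1-b}=\frac{1-a}{2a}.$$
The right side of (7) is then at least $9a/8+1/(2a)-1/2$. This is at least $1$ by the inequality of arithmetic and geometric means.

For equal weights, $\Pi'(S)=y'(S)q_1(|y'|)$, so
$$\frac{\Pi'(S)}\sigma\ge\frac{L(\tilde sb)}{L(\tilde s\sigma_*)}\ge\frac{L(b)}{L(\sigma_*)}=\frac{-\ln a}D .$$
For the second inequality, note that $\ln L(e^z)=\ln\sum_{j\ge1}e^{jz}/j$ is convex in $z<0$. Hence $L(\tilde su)/L(u)$ is nonincreasing in $u\in(0,1)$; the case $b=0$ is trivial. The right side of (7) is therefore at least $(ae^{D-1}-\ln a)/D$. This is at least $1$, by $e^z\ge1+z$ with $z=D-1+\ln a$. ∎

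## 4 Limits of Monetary Policy

None of these constants can be improved, even by a designer who can dictate the agents' thresholds.

**Theorem 4.** *Let $\kappa$ be one of $\kappa_{K,c}$, $\kappa^\circ$, $\kappa^*$, and $16/27$, and let $\epsilon_0>0$. There are a benchmark equilibrium with $P>1/\epsilon_0$ and a target, meeting the corresponding hypotheses of Theorem 2 or 3, such that every steady state of the target has at most $\kappa+\epsilon_0$ times the benchmark welfare.*

*For $\kappa^\circ$, the weights $\chi'$ arise from $\chi$ by creating sybils. In the other cases $\chi$ arises from $\chi'$ in this way. For $\kappa^*$ and $16/27$, all agents share $\alpha,\gamma,\delta$, and $\rho$.*

*Proof.* We construct the population from the desired numbers of volunteers. Choose positive $y$ and $\chi$, which determine $s$ and the $p_t$. Give every type $\rho_t=1$, $\alpha_t=\gamma_t/2$, and a common $\delta$. Let $k$ be a best reply to $\lambda=\mu=s$. As $\delta\to1$, both $k$ and $P$ tend to infinity. Set
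$$f_t=\frac{y_tp_t}s,\qquad d_t=\Big(1+\frac1k\Big)\frac s{p_t},\qquad R=\frac k{k+1}. \tag{8}$$
Then $\lambda_t=\mu_t=s$ and $f_td_tv_t=y_t$. So this is an equilibrium, with $g_t=sk/(k+1)$.

*The constant $\kappa_{K,c}$.* First let $K$ be finite. Take two types $A$ and $B$, with $y_A=\epsilon$ and $y_B=1/\epsilon$. Let $\chi'_A=1$ and $\chi'_B=\chi_B=K$. As $\chi_A\to\infty$ we have $p_A\to q_1(\epsilon)>1-\epsilon$, so we can choose an integer $\chi_A$ with $p_A>1-\epsilon$. As $\epsilon\to0$ and $k\to\infty$, both $d_A$ and $g_A$ tend to $1$.

In a steady state of the target, put $u=1-e^{-y'_B}$. Since $y'_A\le cf_Ad_A\le2c\epsilon$, (4) gives
$$g'_A\le\min\big(u+2c\epsilon,\ c\,d_A\,q_K(L(u))\big). \tag{9}$$
If $u\le\kappa_{K,c}$, the first term is at most $\kappa_{K,c}+o(1)$. Otherwise the second is. Taking $\gamma_B=1$ and $\gamma_A=1/(\epsilon f_A)$ makes the contribution of $B$ to welfare negligible in both systems. The case $K=\infty$ follows by letting $K$ grow, since $q_\infty\le q_K\le q_\infty+1/K$.

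*The constant $\kappa^\circ$.* Let $D$ attain the minimum defining $\kappa^\circ$. Take $y_A=\epsilon$, $y_B=D-\epsilon$, and $\chi_A=\chi_B=1$. Then $d_A\to D$ and $g_A\to1-e^{-D}$. Let $\chi'_A=1$ and $\chi'_B=K$, where the integer $K$ tends to infinity. By (9),
$$g'_A\le\min\big(u,\,D(1-u)\big)+o(1)\le\frac D{1+D}+o(1).$$
Choose $\gamma_A$ and $\gamma_B$ as before.

*The constants $\kappa^*$ and $16/27$.* Suppose every weight in $S$ is at least $M$ times every weight outside $S$. Given a volunteer in $S$, each volunteer outside it is chosen with probability at most $1/M$. So $\Pi(S)$ is within $|y|/M$ of the upper bound in (2). With the roles reversed, it is within $|y|/M$ of the lower bound.

Let $N\to\infty$ and $M=N^2$. Apply (8) to types $t=1,\dots,M$, with $\gamma_t=1$, $y_t=1/N$, and $\chi_t=M^{2M-t}$, choosing $\delta$ so that $k,P\ge N$. Then $G\to1$. For fixed $a\in(0,1]$, let $S=\{t:t\le N\ln(1/a)\}$. We have
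$$\sum_{t\in S}f_td_t\to\ln(1/a),\qquad\sum_{t\in S}f_t=\Pi(S)/s\to1-a .$$
Take any sequence of steady states of the targets, and pass to a subsequence on which $(s',R')\to(\sigma,\bar R)$. We must bound $\sigma\bar R$. By (4),
$$\sigma\bar R\le\sigma a+\bar R\limsup\Pi'(S). \tag{10}$$

For $\kappa^*$, let $\chi'_t=1$, so that $\Pi'(S)\le(\ln(1/a)+o(1))\,q_1(|y'|)$. There are three cases.

- If $\sigma=1$, then (10) gives $\bar R\le a$ for every $a$, so $\bar R=0$.
- If $\sigma<1-1/e$, then $\sigma\bar R<1-1/e\le\kappa^*$.
- Otherwise let $D=L(\sigma)\ge1$ and $a=e^{1-D}$. Then (10) gives $\bar R\le De^{1-D}$, so $\sigma\bar R\le\kappa^*$.

For $16/27$, let $\chi'_t=M^t$, which reverses the priorities. Since $|y'|\le2N$, we get $\limsup\Pi'(S)\le(1-\sigma)(1/a-1)$. If $\sigma=1$, then $\bar R=0$ as before. If $\sigma<1/2$, then $\sigma\bar R<1/2$. Otherwise take $a=2(1-\sigma)$. Then (10) gives $\bar R\le4\sigma(1-\sigma)$, so
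$$\sigma\bar R\le4\sigma^2(1-\sigma)\le16/27. \qquad∎$$

Some assumption on patience is also necessary. In the first example, take $K=1$, $k=1$, and $\alpha_t/\gamma_t=s/(s+r)$. By Lemma 1, (8) is still an equilibrium, now with $g_A\to1/2$ and $d_A\to2$. Nobody in the target is willing to work unless $s'\ge s$. This forces $|y'|\ge1/\epsilon$, and so $g'_A\le cd_A\epsilon$. Thus, for fixed $c$, no positive fraction can be guaranteed for all $P$.

Finally, the enlargement in the original replacement theorem cannot simply be dropped.

**Proposition 2.** *For every $\delta\in(0,1)$, there is a thin system with one type in which giving some agents a common number of sybils produces an equilibrium with higher welfare than every equilibrium of the same population without sybils, at any money supply.*

*Proof.* Let $\rho=\gamma=1$. Choose $\alpha$ strictly between the values of $\phi_3$ and $\phi_2$ at $\lambda=\mu=1$. We compare $d(1-G)$ in the two systems as $d\to\infty$.

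Consider an equilibrium without sybils, in which all agents face the same rates. By Lemma 1, thresholds are bounded independently of $d$. If some threshold is at least $2$, then $\alpha\le\phi_2$ gives $x\le1/(\alpha r)$. In that case (1) bounds $1-G$ away from zero. Otherwise $w\le1-v$ for everyone. Writing $D=|y|$, we then have $G\le(1-e^{-D})(1-D/d)$, so
$$d(1-G)\ge D+de^{-D}-De^{-D}\ge\ln d+1-1/e .$$
In either case, $d(1-G)>\ln d+0.6$ for large $d$.

Now form groups $A$ and $B$, with $y_A=h\to\infty$, $y_B=2$, and $\chi_B=1$. Let $C=1/q_1(2)=2.313\ldots$, and choose the integer $\chi_A$ so large that $p_B=(1+o(1))e^{-h}/C$. Put
$$x_A=\frac{p_A}{p_B},\qquad d=h(1+x_A)+3,\qquad f_B=\frac3d=1-f_A,\qquad R=\frac{hx_A+2}d .$$
Since $hp_A+2p_B=s$, we have $Rd=s/p_B$. Hence $\lambda_B=s$, $\lambda_A=sx_A$, and $d=(C+o(1))e^h$. Thresholds $k_A=1$ and $k_B=2$ give $f_tdv_t=y_t$. They are best replies for large $h$ by Lemma 1, because $s\to1$ and $x_A\to\infty$. In this equilibrium,
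$$d(1-G)\le d(1-R)+d(1-s)=h+1+de^{-h-2}=\ln d+1-\ln C+Ce^{-2}+o(1).$$
This is less than $\ln d+0.5$ for large $h$. ∎

## 5 Conclusion

If the population can be enlarged freely, money can replace sybils however heterogeneous the agents are. In a thin system with a fixed population, sybils have a value of their own, because they change who is offered work. For patient agents this value is bounded. Relative to the best equilibrium without sybils, it is at most a factor of $e/(e-1)$ when volunteers are otherwise treated equally, and at most a factor of $2$ in general.

Like the replacement theorem, our results assert that a good equilibrium exists. It remains open which guarantees hold for the equilibrium that agents reach by adjusting their thresholds. We have also held the pattern of sybils fixed. If agents create further sybils in response to the money supply, a guarantee will have to account for the cost of doing so.

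## References

1. S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2), 2014.
2. I. Ashlagi, S. Kerimov, O. Tamuz, and G. Zhao. The power of two in token systems. arXiv:2405.12414.
3. J. R. Douceur. The sybil attack. In *IPTPS*, 2002.
4. S. Ehsani, M. Hajiaghayi, T. Kesselheim, and S. Singla. Prophet secretary for combinatorial auctions and matroids. In *SODA*, 2018.
5. K. Johnson, D. Simchi-Levi, and P. Sun. Analyzing scrip systems. *Operations Research* 62(3), 2014.
6. I. A. Kash, E. J. Friedman, and J. Y. Halpern. Manipulating scrip systems: Sybils and collusion. arXiv:0903.2278, 2009.
7. I. A. Kash, E. J. Friedman, and J. Y. Halpern. Optimizing scrip systems: Crashes, altruists, hoarders, sybils and collusion. *Distributed Computing* 25:335–357, 2012.
8. I. A. Kash, E. J. Friedman, and J. Y. Halpern. An equilibrium analysis of scrip systems. *ACM Transactions on Economics and Computation* 3(3), 2015.
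9. T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability* 7, 1970.
10. E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. In *ESA*, 2018.
11. J. Mierczyński. Strictly cooperative systems with a first integral. *SIAM Journal on Mathematical Analysis* 18, 1987.
12. E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4), 1984.
13. F. Sentenac, M. Yang, and S. H. Yu. When do token systems stabilize? Compatibility constraints and community structure. arXiv:2610.36744, 2026.
14. J. Xu, M. van der Schaar, and W. Zame. Designing practical distributed exchange for online communities. arXiv:1108.5871.

## A Technical Appendix

**Proof of Lemma 1.** (a) The time to descend from $k$ to $0$ is a sum of independent times $\tau_0,\dots,\tau_{k-1}$. Here $\tau_j$ is the time to descend one level, starting $j$ levels below the threshold. Its law does not depend on $k$. First-step analysis gives
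$$Ee^{-r\tau_0}=\frac\mu{\mu+r},\qquad Ee^{-r\tau_j}=\frac\mu{\mu+r+\lambda(1-Ee^{-r\tau_{j-1}})},\qquad E\tau_j=\frac{Z_j(x)}\mu .$$
Since $\phi_k=\prod_{j<k}Ee^{-r\tau_j}$, the formulas and continuity follow. Scaling up both rates scales down all these times.

(b) Let $V$ be the value function of threshold $k$. Put $\Delta_i=V(i)-V(i-1)$ for $i\ge1$, and $\Delta_0=\gamma$. Then
$$rV(i)=\lambda\mathbf 1_{i<k}(\Delta_{i+1}-\alpha)+\mu(\gamma-\Delta_i).$$
By the Bellman criterion, $k$ is a best reply exactly when $\Delta_i\ge\alpha$ for $1\le i\le k$ and $\Delta_i\le\alpha$ for $i>k$. Subtracting consecutive equations gives, for $i\ge1$,
$$r\Delta_i=\mu(\Delta_{i-1}-\Delta_i)+\begin{cases}\lambda(\Delta_{i+1}-\Delta_i)&i<k,\\ \lambda(\alpha-\Delta_i)&i=k,\\ 0&i>k.\end{cases}$$
For $i\le k$, the unique solution is the expected discounted reward of a walk with rates $\lambda$ up and $\mu$ down, which stops with reward $\gamma$ at $0$ or $\alpha$ at $k+1$. For $i>k$ we have $\Delta_i=\phi_1^{\,i-k}\Delta_k$. Hence, for every $i\ge1$, $\Delta_i-\alpha$ is strictly decreasing in $\alpha$.

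Let $h^j_i=\gamma E[e^{-r\tau}]$, where $\tau$ is the time to reach $0$ from $i\le j$ under threshold $j$. Then $h^j_i\ge h^j_j=\gamma\phi_j$. Comparing first-step equations with those above gives two identities.

- If $\alpha=\gamma\phi_k$, then $\Delta_i=h^k_i$ for $i\le k$. So $\Delta_i\ge\alpha$ there, with equality at $i=k$.
- If $\alpha=\gamma\phi_{k+1}$, then $\Delta_i=h^{k+1}_i$ for $i\le k+1$. So $\Delta_i\le\alpha$ for $i>k$, with equality at $i=k+1$.

Monotonicity in $\alpha$ now proves (b). It also shows that, if $k$ is not a best reply, there is a strict improvement at balance $k-1$ or $k$.

(c) Let $Z=Z_k(\max(x,1/x))$. By (1), $g=(1-1/Z)\min(\lambda,\mu)$. By (b) and Jensen's inequality,
$$\frac\alpha\gamma\ge\phi_{k+1}\ge\exp\Big(-\frac r\mu\sum_{j=0}^kZ_j(x)\Big)\ge\exp\Big(-\frac{rZ^2}\mu\Big),$$
where we used $Z_j(x)\le Z$ and $k+1\le Z$. Thus $Z\ge1/\eta$. ∎

**Lemma 3.** *If a thin equilibrium has equal weights, then the same population has an equilibrium, possibly with another money supply, in which identical agents use the same threshold and no service rate is lower.*

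*Proof.* With equal weights, $x_t=\theta d_t/\rho_t$, where $\theta=R/|y|$. Hold $\theta$ fixed. Any nonzero vector of thresholds then gives a steady state, with $y_t=f_td_tv_t$ and $R=\theta|y|$.

Repeatedly replace every threshold by the largest best reply to the current rates. The first step lowers no threshold. Raising thresholds raises the $v_t$, hence $s$, and so scales up both rates of each agent. By Lemma 1, no later step lowers a threshold either. Best replies are bounded because $\mu_t\le\rho_t$, so the process stops at an equilibrium. At no step does $g_t=s\rho_tw_t$ decrease. ∎

**Proof of Proposition 1.** We use the fluid-limit method [9] and the idea that monotone dynamics with a conserved quantity converge [11]. Types with threshold $0$ never trade, so we omit them from the state.

*The limiting dynamics.* For $1\le i\le k_t$, let $z_{t,i}$ be the fraction of all agents who have type $t$ and at least $i$ dollars. Set $z_{t,0}=f_t$ and $z_{t,k_t+1}=0$. Let $X$ be the compact convex set of such vectors with $\sum_t\sum_{i\ge1}z_{t,i}=m$. Define rates $\lambda_t(z)$ and $\mu_t(z)$ as in Definition 1, using
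$$R=\sum_t\rho_tz_{t,1},\qquad y_t=d_t(f_t-z_{t,k_t})\ \text{ (thin)},\qquad\theta=\frac R{\sum_t\beta_t\chi_t(f_t-z_{t,k_t})}\ \text{ (thick)}.$$
These rates are smooth near $X$ and positive on it. Each $\lambda_t$ is nondecreasing in every coordinate and has a positive derivative in every $z_{u,1}$. Each $\mu_t$ is nonincreasing. Put
$$F_{t,i}(z)=\lambda_t(z)(z_{t,i-1}-z_{t,i})-\mu_t(z)(z_{t,i}-z_{t,i+1}).$$
The coordinates of $F$ sum to zero identically, since total earning equals total spending. Its zeros in $X$ are exactly the steady states with money supply $m$.

The equation $\dot z=F(z)$ describes birth-and-death chains and conserves money, so it preserves $X$. By Brouwer's theorem it has a rest point $z^*$. Since the rates are positive, every balance $0,\dots,k_t$ has positive mass at $z^*$.

*Convergence.* For a solution $z(\tau)$ in $X$, the difference $\xi=z-z^*$ satisfies $\dot\xi=A(\tau)\xi$, where
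$$A(\tau)=\int_0^1DF\big(z^*+u\,\xi(\tau)\big)\,du .$$
The matrix $A(\tau)$ is bounded and has zero column sums. Its off-diagonal entries are nonnegative, by the monotonicity of the rates. The entries linking $(t,i)$ with $(t,i\pm1)$, and $(t,1)$ with $(t',1)$ for $t'\ne t$, are bounded below by a positive constant. This is because they are positive in $DF$ near $z^*$, and a fixed initial part of the segment of integration lies there.

Thus $A(\tau)$ generates a time-inhomogeneous Markov chain whose transition probabilities over one unit of time are uniformly positive. Such a chain contracts zero-sum vectors in the $\ell_1$ norm by a fixed factor per unit of time. Hence $z(\tau)\to z^*$ uniformly over starting points in $X$, and $z^*$ is unique.

*Finite systems.* Let one tagged agent use any strategy, and compute $z$ from the others. In one round, an agent who volunteers whenever he is able earns a dollar with probability $(\lambda_t(z)+o(1))/n$. An agent with money spends one with probability $(\mu_t(z)+o(1))/n$. These estimates follow from the Poisson approximation in the thin case and the law of large numbers in the thick case. They are uniform over states near $X$ and over the tagged agent's strategy.

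So $z$ has increments of size $O(1/n)$, with conditional mean $(F(z)+o(1))/n$. Over any fixed time $H$, its martingale part has variance $O(1/n)$. Doob's inequality and Gronwall's lemma show that, with probability $1-o(1)$, $z$ stays within $o(1)$ of a solution in $X$ throughout that time.

For (a), apply this estimate to the interval of length $H$ preceding any given time, and then let $H$ grow. The long-run expected distance from $z^*$ tends to zero with $n$, so the average service rate of type $t$ tends to $g_t$. The finite chain is irreducible, because any agent with money can pay any other agent below his threshold. By symmetry, agents of the same type therefore have the same long-run rate.

For (b), $z$ now stays within $o(1)$ of $z^*$ up to any fixed time with probability $1-o(1)$, whatever the tagged agent does. Let $V$ be the bounded optimal value function for the rates at $z^*$. Consider his discounted payoff so far plus $e^{-r\tau}V(\text{his balance})$. His probability of earning in a round lies between $0$ and $(\lambda_t+o(1))/n$. The Bellman equation therefore bounds the expected increase of this quantity by $o(1/n)$ per round, and under a best reply its expected change is $o(1/n)$ in absolute value.

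Sum over rounds up to time $H$, and let $H$ grow. Discounted benefits after time $H$ are $O(e^{-rH})$, as are discounted costs under a policy with bounded balance. So no strategy yields more than $V+o(1)$, and a best reply yields $V+o(1)$.

Conversely, suppose $k_t$ is not a best reply. By the proof of Lemma 1, changing the action at balance $k_t-1$ or $k_t$ gains a fixed positive amount from that balance. Some agents start with that balance. Applying the same estimate to the value functions of the two policies shows that the gain persists for large $n$. ∎
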